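\documentclass[10pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\bf\large Moving-Window Strong Laws for Extremes of Gaussian Arrays}
\centerline{\bf\large with Weakly Correlated Rows}

\vskip 1cm
\begin{center}
Claude\\
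Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} The almost sure limit theorem of Hashorva and Weng for Gaussian triangular arrays averages the row maxima with logarithmic weights. We ask how much averaging is really needed. Suppose that the normalised row maxima have a continuous limit distribution. Suppose also that the correlations between different rows are bounded in modulus by $\theta<1$, and by $\delta_n/\ln n$ beyond the lag $n^\beta$, where $\beta<1-\theta$. For non-decreasing $L_n\le n$ with $L_{2n}=O(L_n)$, we prove that the empirical distribution of the last $L_n$ maxima converges almost surely if
$$
\frac{L_n}{\ln n}\to\infty,\qquad
\liminf_{n\to\infty}\frac{\ln L_n}{\ln n}>1-\frac{(\sqrt{1-\theta}-\sqrt\beta)^2}{\theta},\qquad
\delta_n\Bigl(\ln\frac n{L_n}+\ln\ln n\Bigr)\to0 .
$$
In particular, the hypotheses of Hashorva and Weng already give the convergence of arithmetic means. The rows themselves may be strongly dependent or non-stationary. Each of the three thresholds is optimal over this class of arrays. When the last expression is only bounded, we find the exact worst-case oscillation. For windows of logarithmic length we obtain an Erd\H{o}s--R\'enyi law, provided the critical exponent above is negative and $\delta_n\ln n\to0$.

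\section{Introduction and Main Result}

The bivariate H\"usler--Reiss distribution with parameter $\lambda\in[0,\infty]$ is
$$
H_\lambda(x,y)=\exp\Bigl(-\Phi\Bigl(\lambda+\frac{x-y}{2\lambda}\Bigr)e^{-y}-\Phi\Bigl(\lambda+\frac{y-x}{2\lambda}\Bigr)e^{-x}\Bigr),\quad x,y\in\R,
$$
where $\Phi$ is the standard Gaussian distribution function and the cases $\lambda=0,\infty$ are understood as limits. H\"usler and Reiss (1989) obtained it as the limit law of the maxima of $n$ independent standard Gaussian pairs whose correlation $\rho_0(n)$ satisfies
\begin{equation}\label{HR}
\lim_{n\to\infty}(1-\rho_0(n))\ln n=\lambda^2 .
\end{equation}
Hashorva and Weng (2013, Theorem 1.1) proved that under \eqref{HR} the limit is still $H_\lambda$ if the rows of the array are \emph{stationary and weakly dependent}. This means that the correlations between columns $k\ne l$ of row $n$ depend on $k,l$ only through $|k-l|$, are bounded in modulus by some $\sigma<1$, and are uniformly $o(1/\ln n)$ for $|k-l|\ge[n^\alpha]$, where $0<\alpha<(1-\sigma)/(1+\sigma)$. For strongly dependent rows they found a Gaussian mixture of H\"usler--Reiss laws. Further limits arise from clustering, see Hsing et al.\ (1996) and Hashorva et al.\ (2015), and from non-identically distributed entries, see Engelke et al.\ (2015).

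We consider a jointly Gaussian array $\{\bX_{n,k}=(X^{(1)}_{n,k},\dots,X^{(d)}_{n,k}),\,1\le k\le n,\,n\ge1\}$ with zero means and unit variances. For $n\ge2$ put
$$
\bV_n=\Bigl(\frac{\max_{k\le n}X^{(i)}_{n,k}-b_n}{a_n}\Bigr)_{i\le d},\qquad
a_n=\frac1{\sqrt{2\ln n}},\qquad b_n=\sqrt{2\ln n}-\frac{\ln(4\pi\ln n)}{2\sqrt{2\ln n}},
$$
and let $\bV_1=0$. Inequalities between vectors, and the addition of a scalar to a vector, are componentwise.

Under additional conditions, which include bounds on the correlations between different rows, Hashorva and Weng (2013, Theorem 2.2) showed for weakly dependent rows that
\begin{equation}\label{ASLT}
\lim_{n\to\infty}\frac1{\ln n}\sum_{m=1}^n\frac1m\,\I(\bV_m\le\bx)=H_\lambda(\bx)\quad\text{almost surely.}
\end{equation}
The weights $1/m$ come from the theory for a single sequence, see Cheng et al.\ (1998), Fahrner and Stadtm\"uller (1998) and Cs\'aki and Gonchigdanzan (2002). There consecutive maxima nearly always coincide, and arithmetic means do not converge. But the conditions for \eqref{ASLT} keep the correlations between different rows away from one, so no two rows share an entry. This suggests the question studied here: \emph{how many consecutive rows have to be averaged for the limit law to appear almost surely?}

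We use the following assumptions. The first is our only condition on the dependence inside a row, and it holds in the weakly and the strongly dependent models above.

\medskip
{\bf Assumption B1}: $\bV_n$ converges in distribution, and the limit has a continuous distribution function $G$.

\medskip
{\bf Assumption B2}: There is $\theta\in(0,1)$ such that $|\corr(X^{(i)}_{m,k},X^{(j)}_{n,l})|\le\theta$ for all $m<n$ and all $i,j,k,l$. We fix $\beta\in[0,1-\theta)$ and set, with $\max\emptyset=0$,
\begin{equation}\label{delta}
\delta_n=\ln n\,\max_{m<n,\ |k-l|\ge n^\beta,\ i,j\le d}\bigl|\corr(X^{(i)}_{m,k},X^{(j)}_{n,l})\bigr|,
\qquad \kappa=\frac{(\sqrt{1-\theta}-\sqrt\beta)^2}{\theta}.
\end{equation}

{\bf Assumption B3}: The integers $1\le L_n\le n$ are non-decreasing and $L_{2n}=O(L_n)$.

\medskip
Define
$$
G_n(\bx)=\frac1{L_n}\sum_{m=n-L_n+1}^n\I(\bV_m\le\bx),\qquad h_n=\ln\frac n{L_n}+\ln\ln n .
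$$

\begin{theo}\label{main}
Let Assumptions B1--B3 hold, and suppose that
\begin{align}
&\lim_{n\to\infty}L_n/\ln n=\infty,\label{c1}\\
&\liminf_{n\to\infty}\ \ln L_n/\ln n>1-\kappa,\label{c2}\\
&c:=\limsup_{n\to\infty}\ \delta_nh_n<\infty.\label{c3}
\end{align}
Then almost surely, for all $\bx\in\R^d$,
\begin{equation}\label{band}
G(\bx-2\sqrt c)\le\liminf_{n\to\infty}G_n(\bx)\le\limsup_{n\to\infty}G_n(\bx)\le G(\bx+2\sqrt c).
\end{equation}
In particular, if $c=0$, then $\sup_{\bx}|G_n(\bx)-G(\bx)|\to0$ almost surely.
\end{theo}

The choice $L_n=n$ gives a Glivenko--Cantelli theorem.

\begin{korr}\label{cesaro}
If Assumptions B1 and B2 hold and $\delta_n\ln\ln n\to0$, then almost surely
$$
\lim_{n\to\infty}\ \sup_{\bx\in\R^d}\Bigl|\frac1n\sum_{m=1}^n\I(\bV_m\le\bx)-G(\bx)\Bigr|=0 .
$$
\end{korr}

In our notation, the conditions between rows used in the proof of \eqref{ASLT} are Assumption B2 with $\beta<(1-\theta)/(1+\theta)$, and $\delta_n=O((\ln\ln n)^{-1-\epsilon})$ for some $\epsilon>0$. Thus the logarithmic weights in \eqref{ASLT} can be removed. By Theorem \ref{main} it is even enough to average the last $n/(\ln n)^A$ rows, for any fixed $A>0$.

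Our second result shows that the exponent $1-\kappa$ and the constant $2\sqrt c$ cannot be improved.

\begin{theo}\label{sharp}
Let $d=2$, $\lambda\in[0,\infty]$, $\theta\in(0,1)$, $\beta\in[0,1-\theta)$, and let $L_n$ satisfy Assumption B3.

{\rm(a)} If $\liminf_{n\to\infty}\ln L_n/\ln n<1-\kappa$, then there is an array satisfying Assumptions B1 and B2, with $G=H_\lambda$ and $\delta_n=0$ for all $n$, such that almost surely $\liminf_{n\to\infty}G_n(\bx)=0$ for all $\bx$.

{\rm(b)} If \eqref{c1} and \eqref{c2} hold and $c\in(0,\infty)$, then there is an array satisfying Assumptions B1 and B2, with $G=H_\lambda$ and $\limsup_{n\to\infty}\delta_nh_n=c$, such that almost surely both outer inequalities in \eqref{band} are equalities for all $\bx$.

In {\rm(b)}, and in {\rm(a)} when $\beta<(1-\theta)/(1+\theta)$, the rows can be taken stationary and weakly dependent with \eqref{HR}, and the correlations between rows then depend on the columns only through $|k-l|$.
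\end{theo}

For example, let $\beta=0$ and $\delta_n\ln n\to0$. If $\theta<1/2$, every window satisfying Assumption B3 and \eqref{c1} works. If $\theta>1/2$, the critical length in the worst case is $n^{2-1/\theta}$. Part (b) also shows that $\delta_n\ln\ln n=O(1)$ does not suffice in Corollary \ref{cesaro}.

Section 2 relates these results to earlier work and gives two extensions, one of which is an Erd\H{o}s--R\'enyi law at the boundary of \eqref{c1}. All proofs are in Section 3.

\section{Discussion and Extensions}

For a single sequence, the admissible weights in almost sure limit theorems have been studied in detail; see Berkes and Cs\'aki (2001), H\"ormann (2005) and, for extremes, Peng et al.\ (2009). Those results concern nested samples, which Assumption B2 excludes. For the arrays considered here we know of no result beyond \eqref{ASLT}.

Hashorva and Weng (2013) left aside the almost sure version of their theorem on strongly dependent rows. Corollary \ref{cesaro} supplies it under their conditions between rows, since convergence of arithmetic means implies convergence of logarithmic means. Minima are also covered. Indeed, passing to the array $(\bX_{n,k},-\bX_{n,k})$ changes neither $\theta$ nor $\delta_n$, so our results apply whenever the normalised maxima and minima converge jointly to a continuous law.

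Each condition of Theorem \ref{main} excludes one way in which a window can be atypical. Condition \eqref{c3} controls a weak factor common to all entries of the window; the quantity $h_n$ is the one which governs the increments of Brownian motion in Cs\"org\H{o} and R\'ev\'esz (1979). Condition \eqref{c2} excludes a single block of $n^\beta$ columns which produces the maxima of many rows at once. Condition \eqref{c1} excludes ordinary binomial fluctuations. The next theorem describes these exactly. For independent identically distributed indicators it is the law of Erd\H{o}s and R\'enyi (1970). Write
$$
I(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.
$$

\begin{theo}\label{ER}
Let Assumptions B1 and B2 hold with $\kappa>1$ and $\delta_n\ln n\to0$. Let $\mu>0$ and $L_n=\lceil\mu\ln n\rceil$ for large $n$. Fix $\bx$ with $0<G(\bx)<1$ and put $[\alpha_-,\alpha_+]=\{a\in[0,1]:\mu I(a,G(\bx))\le1\}$. Then almost surely
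$$
\liminf_{n\to\infty}G_n(\bx)=\alpha_-,\qquad\limsup_{n\to\infty}G_n(\bx)=\alpha_+ .
$$
\end{theo}

Since $\alpha_-<G(\bx)<\alpha_+$, logarithmic windows fail for every array of this kind.

Our second extension allows arbitrary dependence between nearby rows.

\begin{theo}\label{gap}
Let $g_n$ be positive integers. Theorem \ref{main} remains true if only the pairs of rows with $m\le n-g_n$ are considered in Assumption B2 and in \eqref{delta}, provided that \eqref{c1} is replaced by $g_nh_n=o(L_n)$.
\end{theo}

As an illustration, let $X_{n,k}$ be a stationary standard Gaussian field on $\mathbb Z^2$ whose correlation at lag $z$ is $o((\ln|z|)^{-2})$ as $|z|\to\infty$. By Berman (1964), Assumption B1 holds with the Gumbel law. With a large constant $g_n$ we may take $\theta=1/10$ and $\beta=1/4$, so that $\kappa>1$ and $\delta_n\ln n\to0$. Hence $G_n$ converges almost surely to the Gumbel law under Assumption B3 and \eqref{c1}.

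We do not decide the case of equality in \eqref{c2}. Note also that $\kappa\to0$ as $\beta\uparrow1-\theta$. By Theorem \ref{sharp}(a), no window of length $n^\nu$ with $\nu<1$ could therefore work for all arrays if $\beta\ge1-\theta$ were allowed.

Finally we comment on the method. The proof of \eqref{ASLT} uses a covariance bound of order $(\ln\ln n)^{-1-\epsilon}$. This is not summable along $n=2^j$, so it does not give Corollary \ref{cesaro}. We need instead a comparison with independent rows which stays accurate for rare events; this is Lemma \ref{compare}. It rests on Gaussian interpolation in the manner of Slepian (1962) and Kahane (1986). The device of adding a small common Gaussian variable to fix the sign of the cross-covariances also appears in the sprinkled decoupling inequality of Muirhead (2023), which treats two increasing events with an additive error. The calculation in Lemma \ref{moment} is modelled on the interpolation bounds for spin glasses, see Guerra (2003).

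\section{Further Results and Proofs}

We use two standard facts. Let $\xi^\tau$, $0\le\tau\le1$, be centred Gaussian vectors with covariance matrices $(1-\tau)\Sigma^0+\tau\Sigma^1$, possibly singular. If $F$ is $C^2$ and grows at most exponentially together with its first two derivatives, then
\begin{equation}\label{interp}
\frac d{d\tau}\E F(\xi^\tau)=\frac12\sum_{a,b}(\Sigma^1_{ab}-\Sigma^0_{ab})\,\E\,\partial_a\partial_bF(\xi^\tau).
\end{equation}
Next, let $S$ be a sum of $\ell$ independent indicators with $\E S=b\ell$. By Hoeffding (1963),
\begin{equation}\label{hoeff}
\PP(S\ge a\ell)\le e^{-\ell I(a,b)}\le e^{-2\ell(a-b)^2},\qquad b<a\le1,
\end{equation}
and the lower tail satisfies the symmetric bound.

\begin{lem}\label{decouple}
Let $(\xi,\zeta)$ be a centred Gaussian vector with $|\Cov(\xi_a,\zeta_b)|\le\Delta$ for all $a,b$. If $F_1,F_2$ are Lipschitz for the maximum norm, with constants $K_1,K_2$, then
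$$
\E e^{F_1(\xi)+F_2(\zeta)}\le e^{\Delta K_1K_2}\,\E e^{F_1(\xi)}\,\E e^{F_2(\zeta)} .
$$
\end{lem}

\textbf{Proof.} By mollification we may assume that $F_1,F_2$ are smooth with bounded derivatives and that $\sum_a|\partial_aF_i|\le K_i$. Interpolate between independent copies of $\xi$ and $\zeta$ at $\tau=0$ and the given pair at $\tau=1$. By \eqref{interp}, the derivative of $\E e^{F_1+F_2}$ is at most $\Delta K_1K_2\,\E e^{F_1+F_2}$. Integration gives the claim. \QED

\begin{lem}\label{moment}
Let $(\xi_{r,k})$ be a centred Gaussian family consisting of $m\ge2$ non-empty rows, each with at most $Q$ entries. Suppose that the variances are at most $v$ and that $\Cov(\xi_{r,k},\xi_{r',k'})\le\theta$ for $r\ne r'$. Then for $w>0$ and real $p\in[1,m]$,
$$
\E\exp\Bigl(\frac{pw}m\sum_{r=1}^m\max_k\xi_{r,k}\Bigr)\le Q^p\exp\Bigl(\frac{pw^2}2\bigl(v+(p-1)\theta\bigr)\Bigr).
$$
\end{lem}

\textbf{Proof.} The left side is at most $\E F(\xi)$, where $F(z)=\prod_r(\sum_ke^{wz_{r,k}})^{p/m}$, and $F(0)\le Q^p$. Put
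$$
\pi_{r,k}=\frac{e^{wz_{r,k}}}{\sum_{k'}e^{wz_{r,k'}}},\qquad
\gamma_{rr'}=\sum_{k,k'}\pi_{r,k}\pi_{r',k'}\Cov(\xi_{r,k},\xi_{r',k'}).
$$
Let $\gamma_1$ and $\gamma_0$ be the averages of the diagonal and of the off-diagonal entries of $(\gamma_{rr'})$, respectively. Then $\gamma_0\le\theta$. Also $\gamma_0\le\gamma_1$, because the matrix is positive semidefinite. Differentiating twice, we get
\begin{align*}
\frac1{w^2F}\sum\Cov(\xi_{r,k},\xi_{r',k'})\,\partial_{r,k}\partial_{r',k'}F
&\le p^2\Bigl(\gamma_0+\frac{\gamma_1-\gamma_0}m\Bigr)+p(v-\gamma_1)\\
&=pv+p(p-1)\gamma_0-p\Bigl(1-\frac pm\Bigr)(\gamma_1-\gamma_0)\\
&\le p\bigl(v+(p-1)\theta\bigr).
\end{align*}
Apply \eqref{interp} with $\xi^0=0$ and $\xi^1=\xi$, and integrate. \QED

We now fix the setting of the next two lemmas. Let $\epsilon\in(0,1/4)$ and $\bx\in\R^d$ be fixed, and let $N\to\infty$. Suppose that integers $\ell=\ell_N\ge1$ and numbers $\Delta=\Delta_N\ge0$ satisfy
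\begin{equation}\label{scale}
\ell=O(\ln N),\qquad \ell\Delta\ln N=O(1),\qquad\Delta\ln N\to0 .
\end{equation}
Put $D=\lceil(2N)^\beta\rceil$ and let $R$ be a set of integers in $(\epsilon N,2N]$. We call a centred Gaussian family $\xi=(\xi^{(i)}_{r,k}:r\in R,\,k\le r,\,i\le d)$ \emph{admissible} if its variances are at most $1+\Delta$ and, for $r\ne r'$,
$$
\bigl|\Cov(\xi^{(i)}_{r,k},\xi^{(i')}_{r',k'})\bigr|\le\theta\ \text{ always},\qquad
\bigl|\Cov(\xi^{(i)}_{r,k},\xi^{(i')}_{r',k'})\bigr|\le\Delta\ \text{ if }|k-k'|\ge D .
$$
Interpolation preserves admissibility. Below, the constants $C$, the terms $o(1)$ and the meaning of ``large $N$'' never depend on $R$ or on the admissible family.

Next we smooth the indicators. For a row $z\in\R^{dr}$ let $\bV_r(z)$ be its vector of normalised maxima. Let $\chi$ be the continuous function which equals $1$ on $(-\infty,\epsilon/3]$, equals $0$ on $[2\epsilon/3,\infty)$, and is linear in between. Define $f_r$ as the convolution of
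$$
z\mapsto\min_{i,k}\chi\bigl((z^{(i)}_k-b_r)/a_r-x_i\bigr)
$$
with a smooth probability density supported in $[-\epsilon a_r/3,\epsilon a_r/3]^{dr}$. Put
$$
u=\min\{b_r+a_rx_i:\ \epsilon N<r\le2N,\ i\le d\},
$$
so that $u\sim\sqrt{2\ln N}$. By construction,
\begin{gather}
\I(\bV_r(z)\le\bx)\le f_r(z)\le\I(\bV_r(z)\le\bx+\epsilon),\label{f1}\\
\partial_{i,k}f_r\le0,\qquad\sum_{i,k}|\partial_{i,k}f_r|\le C\sqrt{\ln N},\qquad
\partial_{i,k}f_r(z)=0\ \text{ if }z^{(i)}_k<u .\label{f2}
\end{gather}
Write $Y=Y(\xi)=(f_r(\xi_r))_{r\in R}$, where $\xi_r$ is row $r$ of $\xi$.

For $1\le\nu\le q:=\lceil2N/D\rceil$ define the blocks of columns
$$
B_\nu=((\nu-1)D,(\nu+1)D],\qquad B^+_\nu=((\nu-2)D,(\nu+2)D].
$$
Two columns at distance less than $D$ lie in a common $B_\nu$. A column in $B_\nu$ and a column outside $B_\nu^+$ are at distance more than $D$. Say that row $r$ is \emph{active} in a block $B$ if $\xi^{(i)}_{r,k}\ge u$ for some $k\in B$ and some $i$. Let $\cC_{rr'}$ be the event that rows $r$ and $r'$ are active in a common $B_\nu$. Let $Y^\nu$ be the value of $Y$ after all entries in the columns $B^+_\nu$ are replaced by $0$. By \eqref{f2}, $Y^\nu_r=Y_r$ unless row $r$ is active in $B^+_\nu$.

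Finally, suppose that $\cW$ is a partition of $R$ into sets of size $\ell$, and put $\|y\|=\max_{W\in\cW}\sum_{r\in W}|y_r|$ for $y\in\R^R$. The next lemma says that $\cC_{rr'}$ remains rare after an exponential tilting.

\begin{lem}\label{collision}
Let $\kappa'<\kappa$ and $K>0$. There are an integer $m$ and a number $\eta>0$ such that, for large $N$, every admissible $\xi$ and every $\cW$, there is an event $\cG$ with the following properties.

{\rm(i)} $\PP(\cG^c)\le|\cW|N^{-\kappa'}$, and on $\cG$ we have $\|Y-Y^\nu\|\le m$ for all $\nu$.

{\rm(ii)} If $\Psi:[0,1]^R\to(0,\infty)$ and $\ln\Psi$ is $K$-Lipschitz for $\|\cdot\|$, then for all $r\ne r'$
$$
\E\bigl\{\Psi(Y)\,\I(\cC_{rr'}\cap\cG)\bigr\}\le N^{-\eta}\,\frac1q\sum_{\nu=1}^q\E\Psi(Y^\nu).
$$
\end{lem}

\textbf{Proof.} Fix $m\ge2$ and $p\in[1,m]$. Consider a block $B$ of at most $4D$ columns and $m$ distinct rows which all have entries in $B$. With the sum running over these rows, set
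$$
U=\exp\Bigl(pw\Bigl(\frac1m\sum_r\max_{k\in B,\,i\le d}\xi^{(i)}_{r,k}-u\Bigr)\Bigr),\qquad w=\frac u{1+(p-1)\theta}.
$$
Then $U\ge1$ if all $m$ rows are active in $B$. By Lemma \ref{moment} and \eqref{scale},
\begin{equation}\label{U}
q\,\E U\le q(4dD)^p\exp\Bigl(-\frac{pu^2}{2(1+(p-1)\theta)}+o(1)\Bigr)=N^{-\kappa(p)+o(1)},
\end{equation}
where
$$
\kappa(p)=(p-1)\Bigl(\frac{1-\theta}{1+(p-1)\theta}-\beta\Bigr).
$$
With $z=1+(p-1)\theta$ we have $\theta\kappa(p)=1-\theta+\beta-(1-\theta)/z-\beta z$. This is maximal at $z=\sqrt{(1-\theta)/\beta}>1$, or as $z\to\infty$ if $\beta=0$. Hence $\sup_{p\ge1}\kappa(p)=\kappa$.

Choose $p$ with $\kappa(p)>\kappa'$ and an integer $m\ge\max(p,2)$. Let $\cG$ be the event that, for all $W\in\cW$ and all $\nu$, fewer than $m$ rows of $W$ are active in $B^+_\nu$. By \eqref{U} and a union bound, $\PP(\cG^c)\le|\cW|\ell^mN^{-\kappa(p)+o(1)}$. This proves (i).

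For (ii) choose $p_0\in(1,2]$ with $\kappa(p_0)>0$, which is possible since $\beta<1-\theta$. Consider only those $\nu$ for which both rows $r,r'$ have entries in $B_\nu$. Let $U_\nu$ be the variable $U$ for these two rows, the block $B_\nu$ and the exponent $p_0$. Let $\tilde Y^\nu$ be $Y^\nu$ with its coordinates $r,r'$ replaced by $0$. Then $\|\tilde Y^\nu-Y^\nu\|\le2$, and so
$$
\Psi(Y)\,\I(\cC_{rr'}\cap\cG)\le e^{K(m+2)}\sum_\nu\Psi(\tilde Y^\nu)U_\nu .
$$
The function $\ln U_\nu$ involves only the rows $r,r'$ and the columns in $B_\nu$. Its Lipschitz constant for the maximum norm is at most $2u$. The function $\ln\Psi(\tilde Y^\nu)$ involves only the other rows and the columns outside $B^+_\nu$. By \eqref{f2}, its Lipschitz constant is at most $CK\ell\sqrt{\ln N}$. All covariances between these two sets of entries are at most $\Delta$ in modulus. Lemma \ref{decouple}, \eqref{scale} and \eqref{U} therefore give
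$$
\E\{\Psi(\tilde Y^\nu)U_\nu\}\le C\,\E\Psi(\tilde Y^\nu)\,\E U_\nu\le Ce^{2K}\,\E\Psi(Y^\nu)\,q^{-1}N^{-\kappa(p_0)+o(1)} .
$$
Thus (ii) holds with $\eta=\kappa(p_0)/2$. \QED

Suppose now that $\xi^0$ and $\xi^1$ are admissible and have the same covariances within each row. Then only pairs of different rows contribute to \eqref{interp}. For smooth $\Psi$ we obtain
\begin{equation}\label{rows}
\frac d{d\tau}\E\Psi(Y(\xi^\tau))=\frac12\sum_{r\ne r'}\E\{\partial_r\partial_{r'}\Psi(Y)\,\Gamma_{rr'}\},\qquad
\Gamma_{rr'}=\sum_{i,k,i',k'}(\Sigma^1-\Sigma^0)_{(r,i,k),(r',i',k')}\,\partial_{i,k}f_r\,\partial_{i',k'}f_{r'},
\end{equation}
where everything is evaluated at $\xi^\tau$. By \eqref{f2}, $|\Gamma_{rr'}|\le C\ln N$, and outside $\cC_{rr'}$ only the terms with $|k-k'|\ge D$ can be non-zero.

Let $\hat\bX$ be an array with independent rows, each distributed as the corresponding row of $\bX$. For a set $W$ of rows put $S_W(\bx)=\sum_{r\in W}\I(\bV_r\le\bx)$, and define $\hat S_W(\bx)$ in the same way from $\hat\bX$.

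\begin{lem}\label{compare}
Fix $s>0$, $t\ge1$ and $\kappa'<\kappa$. Let $W\subset(\epsilon N,2N]$ be a set of $\ell$ rows on which $\bX$ is admissible. For large $N$ and all real $a$,
\begin{align*}
\PP\bigl(S_W(\bx)\ge(a+2\epsilon)\ell\bigr)&\le C\ell\,\PP\bigl(\hat S_W(\bx+s+\epsilon)\ge a\ell\bigr)+E_N,\\
\PP\bigl(S_W(\bx)\le(a-2\epsilon)\ell\bigr)&\le C\ell\,\PP\bigl(\hat S_W(\bx-s-\epsilon)\le a\ell\bigr)+E_N,
\end{align*}
where, with the first term read as $0$ if $\Delta=0$,
$$
E_N=C\ell\exp\Bigl(-\frac{s^2}{4\Delta\ln(2N)}\Bigr)+C\ell e^{-t\epsilon\ell}+N^{-\kappa'} .
$$
\end{lem}

\textbf{Proof.} We may assume that $a\in[0,1]$. Take $R=W$ and $\cW=\{W\}$. Let $Z$ and $Z_r$, $r\in W$, be independent standard Gaussian variables, independent of both arrays. Put
$$
\xi^1_r=\bX_r+\sqrt\Delta\,Z_r,\qquad\xi^0_r=\hat\bX_r+\sqrt\Delta\,Z,
$$
where $\bX_r$ and $\hat\bX_r$ denote whole rows. For large $N$ both families are admissible, and their covariances within each row agree. For different rows and $|k-k'|\ge D$, the entry of $\Sigma^1-\Sigma^0$ is at most $\Delta-\Delta=0$. The products $\partial_{i,k}f_r\,\partial_{i',k'}f_{r'}$ are non-negative, so
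\begin{equation}\label{sign}
\Gamma_{rr'}\le C\ln N\ \I(\cC_{rr'}).
\end{equation}

Let $\phi(z)=\ln(1+e^z)$. It satisfies $0<\phi''\le\phi'\le\phi\le e^z$. Define
$$
\Psi(y)=\phi\Bigl(t\sum_{r\in W}y_r-t(a+\epsilon)\ell\Bigr),\qquad\cE(\tau)=\E\Psi(Y(\xi^\tau)).
$$
On $[0,1]^W$ the function $\Psi$ is convex, $\Psi\le2t\ell$, $0\le\partial_r\partial_{r'}\Psi\le t^2\Psi$, and $\ln\Psi$ is $t$-Lipschitz for $\|\cdot\|$. Apply Lemma \ref{collision} to $\xi^\tau$ with $K=t$ and an exponent $\kappa''\in(\kappa',\kappa)$. Part (i) gives
$$
\E\Psi(Y^\nu)\le e^{tm}\cE(\tau)+2t\ell N^{-\kappa''},\qquad\E\{\Psi(Y)\I(\cG^c)\}\le2t\ell N^{-\kappa''}.
$$
Combining these bounds with \eqref{rows}, \eqref{sign} and part (ii), we find
$$
\cE'(\tau)\le C\ell^2\ln N\,\bigl(N^{-\eta}\cE(\tau)+\ell N^{-\kappa''}\bigr).
$$
Since $\ell=O(\ln N)$, Gronwall's inequality yields for large $N$
\begin{equation}\label{gron}
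\cE(1)\le2\cE(0)+C(\ln N)^4N^{-\kappa''}.
\end{equation}

It remains to estimate the two endpoints. By \eqref{scale}--\eqref{f2}, for large $N$,
$$
\E\{f_r(\xi^1_r)\mid\bX\}\ge f_r(\bX_r)-C\sqrt{\Delta\ln N}\ge\I(\bV_r\le\bx)-\epsilon .
$$
The conditional Jensen inequality thus gives $\cE(1)\ge\phi(0)\,\PP(S_W(\bx)\ge(a+2\epsilon)\ell)$.

If $|Z|\sqrt{2\Delta\ln(2N)}\le s$, then $\sqrt\Delta|Z|/a_r\le s$ for all $r\in W$, and \eqref{f1} gives $\sum_rf_r(\xi^0_r)\le\hat S_W(\bx+s+\epsilon)$. If moreover the last quantity is less than $a\ell$, then $\Psi(Y(\xi^0))\le e^{-t\epsilon\ell}$. Hence
$$
\cE(0)\le e^{-t\epsilon\ell}+2t\ell\Bigl[\PP\bigl(\hat S_W(\bx+s+\epsilon)\ge a\ell\bigr)+2\exp\Bigl(-\frac{s^2}{4\Delta\ln(2N)}\Bigr)\Bigr].
$$
With \eqref{gron} this proves the first inequality.

For the second, construct $f_r$ at $\bx-\epsilon$ in place of $\bx$, and take $\Psi(y)=\phi(t(a-\epsilon)\ell-t\sum_ry_r)$. This function has the same four properties, so \eqref{gron} holds again. Now $\E\{f_r(\xi_r^1)\mid\bX\}\le\I(\bV_r\le\bx)+\epsilon$, and $\sum_rf_r(\xi^0_r)\ge\hat S_W(\bx-s-\epsilon)$ under the same restriction on $Z$. The endpoints are then estimated as before. \QED

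\textbf{Proof of Theorems \ref{main} and \ref{gap}.} Since $h_n\le2\ln n$, condition \eqref{c1} implies $h_n=o(L_n)$. So Theorem \ref{main} follows from the case $g_n=1$ of Theorem \ref{gap}, which we prove.

Fix $\bx$, $\epsilon\in(0,1/4)$ and $s>2\sqrt c$. By \eqref{c2} there are $\kappa'<\kappa$ and $\eta_1>0$ such that $L_N\ge N^{1-\kappa'+\eta_1}$ for large $N$. Let $N$ run through the powers of two, and set
\begin{equation}\label{Del}
\Delta=\max_{\epsilon N<n\le2N}\frac{\delta_n}{\ln n},
\end{equation}
$g=\max_{\epsilon N<n\le2N}g_n$ and $\ell=\lceil h_N/\epsilon^2\rceil$. By Assumption B3, uniformly for $\epsilon N<n\le2N$, the ratio $L_n/L_N$ is bounded away from $0$ and $\infty$, and $h_n=h_N+O(1)$. As $h_N\to\infty$, it follows that
$$
\Delta\ln(2N)\le\frac{c+o(1)}{h_N},\qquad g\ell=o(L_N).
$$
In particular \eqref{scale} holds. The array is admissible on every arithmetic progression $W\subset(\epsilon N,2N]$ with $\ell$ terms and step $g$.

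Put $a=G(\bx+s+\epsilon)+2\epsilon$, and call such a progression \emph{heavy} if $S_W(\bx)\ge(a+2\epsilon)\ell$. By Assumption B1 and \eqref{hoeff}, for large $N$,
$$
\PP\bigl(\hat S_W(\bx+s+\epsilon)\ge a\ell\bigr)\le e^{-2\epsilon^2\ell}\le e^{-2h_N}.
$$
Apply Lemma \ref{compare} with $t=1$. Since $s^2>4c$ and $\ell=O(h_N)$, there is $\eta_2>0$ such that, for large $N$,
$$
\PP(W\text{ is heavy})\le e^{-(1+\eta_2)h_N}+N^{-\kappa'} .
$$

Let $L'$ be the largest multiple of $g\ell$ not exceeding $\epsilon L_N$; then $L'\sim\epsilon L_N$. Cut $(\epsilon N,2N]$ into consecutive \emph{tiles} of $L'$ rows and a shorter remainder. Partition each tile into progressions with $\ell$ terms and step $g$. There are $O(N/L_N)$ tiles. By Markov's inequality, the probability that in some tile the proportion of heavy progressions exceeds $\epsilon$ is at most
$$
C\frac N{L_N}\bigl(e^{-(1+\eta_2)h_N}+N^{-\kappa'}\bigr)\le C(\ln N)^{-1-\eta_2}+CN^{-\eta_1}.
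$$
This is summable over the powers of two. So almost surely, for all large $N$, the average of $\I(\bV_r\le\bx)$ over each tile is at most $a+3\epsilon$.

Let $N<n\le2N$. The window $(n-L_n,n]$ consists of whole tiles, at most $2L'\le2\epsilon L_n$ further rows above $\epsilon N$, and possibly some rows in $[1,\epsilon N]$. The last kind occurs only if $L_n>(1-\epsilon)N$, so there are at most $2\epsilon L_n$ of them. Therefore almost surely
$$
\limsup_{n\to\infty}G_n(\bx)\le G(\bx+s+\epsilon)+9\epsilon .
$$
In the same way, the second inequality of Lemma \ref{compare} gives $\liminf_{n\to\infty}G_n(\bx)\ge G(\bx-s-\epsilon)-9\epsilon$.

Letting $\epsilon\downarrow0$ and $s\downarrow2\sqrt c$ along sequences, we obtain \eqref{band} for all rational $\bx$. It extends to all $\bx$ by the monotonicity of $G_n$ and the continuity of $G$. If $c=0$, the convergence is uniform by P\'olya's theorem. \QED

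\textbf{Proof of Theorem \ref{sharp}.} Let $\boldsymbol\omega_{n,k}$ be independent standard Gaussian pairs, where $\boldsymbol\omega_{n,k}$ has correlation $\varrho_n\in[0,1]$. All variables denoted by $Z$ with indices are standard Gaussian, independent of each other and of these pairs. In both constructions we set $\bX_{n,k}=\boldsymbol\omega_{n,k}$ for $n\le16$.

(a) Choose $\varrho_n$ with $(1-\theta)(1-\varrho_n)\ln n\to\lambda^2$. For each power of two $N\ge16$, cut $(N,2N]$ into \emph{complete} groups of $L_{2N}$ consecutive rows and possibly one shorter group. In this proof let $D=\lfloor N^\beta\rfloor$. For $n$ in a group $A$ define
\begin{equation}\label{exa}
\bX_{n,k}=\sqrt\theta\,\zeta_{A,k}+\sqrt{1-\theta}\,\boldsymbol\omega_{n,k},\qquad
\zeta_{A,k}=\frac1{\sqrt D}\sum_{j=k}^{k+D-1}Z_{A,j}.
\end{equation}
Entries at different positions $(m,k)\ne(n,l)$ of the same group have correlation $\theta(1-|k-l|/D)_+$, and different groups are independent. So Assumption B2 holds with $\delta_n=0$, and \eqref{HR} holds.

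If $\beta<(1-\theta)/(1+\theta)$, the rows are stationary and weakly dependent. Then $G=H_\lambda$ by the theorem of Hashorva and Weng quoted in Section 1. For larger $\beta$, use \eqref{exa} only for $k\le N/\ln N$, and at every other position replace $\zeta_{A,k}$ by a new independent standard Gaussian variable. Assumption B2 still holds with $\delta_n=0$. By a union bound, the first $N/\ln N$ columns of row $n$ exceed $b_n+a_nx$ with probability tending to zero, for each $x$. So $G=H_\lambda$ by H\"usler and Reiss (1989). The rest of the argument uses only these first columns and covers both cases.

By the hypothesis and Assumption B3, there is $\eta>0$ such that infinitely many $N$ have at least $N^{\kappa+2\eta}$ complete groups. We consider only these $N$. Let $D'=\lceil D/\ln N\rceil$ and
$$
K_\nu=\{\nu D+1,\dots,\nu D+D'\},\qquad
\zeta^*_{A,\nu}=\frac1{\sqrt D}\sum_{j=\nu D+D'}^{\nu D+D}Z_{A,j},\qquad 0\le\nu<\Bigl\lfloor\frac N{D\ln N}\Bigr\rfloor .
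$$
The variables $\zeta^*_{A,\nu}$ are independent, and their variance tends to one. For $k\in K_\nu$, the difference $\zeta_{A,k}-\zeta^*_{A,\nu}$ has variance at most $1/\ln N$. There are at most $N^2$ such differences, so with probability at least $1-2N^{-5/2}$ all of them are at most $3$ in modulus.

Put $z_0=(1-\sqrt{(1-\theta)\beta})/\sqrt\theta$. A direct calculation gives $z_0^2=1-\beta+\kappa$. Choose $z>z_0$ with $z^2<z_0^2+\eta$. There are at least $N^{z_0^2+2\eta+o(1)}$ pairs $(A,\nu)$ with $A$ complete, and each satisfies $\zeta^*_{A,\nu}\ge z\sqrt{2\ln N}$ with probability $N^{-z^2+o(1)}$. Hence, with probability tending to one, there is a pair $(A,\nu)$ with $A$ complete and
$$
\min_{k\in K_\nu}\zeta_{A,k}\ge z\sqrt{2\ln N}-3 .
$$
Condition on the variables $Z_{A,j}$ and take the first such pair. For each $r\in A$, the variable $\max_{k\in K_\nu}\omega^{(1)}_{r,k}$ is a maximum of $N^{\beta+o(1)}$ independent standard Gaussian variables. Divided by $\sqrt{2\ln N}$, it tends to $\sqrt\beta$ in probability. Since
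$$
\sqrt\theta\,z+\sqrt{(1-\theta)\beta}>1,
$$
the conditional probability of $\{\bV_r\le\bx\}$ tends to zero, uniformly in $r\in A$. The window which ends at the last row of $A$ lies inside $A$. Thus $\min_{N<n\le2N}G_n(\bx)\to0$ in probability along our sequence of $N$, and almost surely along a subsequence. Monotonicity in $\bx$ gives the claim for all $\bx$ simultaneously.

(b) Choose $\varrho_n$ with $(1-\varrho_n)\ln n\to\lambda^2$. Let $N_1=16$ and $N_j=N_{j-1}\lceil\ln(j+1)\rceil$ for $j\ge2$. Then $N_j/N_{j-1}\ge2$, $N_j/N_{j-1}\to\infty$ and $j\ln2\le\ln N_j\le Cj\ln j$. Call $(N_{j-1},N_j]$ the $j$th stage, and write $N=N_j$. By Assumption B3, $h_n=h_N+O(\ln\ln j)$ on this stage, while $h_N\ge\ln j-1$. So $h_n\sim h_N$ and $\ln n\sim\ln N$, uniformly on the stage.

If $L_N\le N-N_{j-1}$, cut the stage into complete groups of $L_N$ consecutive rows and possibly one shorter group. Otherwise let the whole stage be one group, which we also call complete. In either case there are at least $N/(4L_N)$ complete groups. The window which ends at the last row of a complete group lies in that group, up to a proportion at most $N_{j-1}/(N_j-N_{j-1})=o(1)$ of its rows. For $n$ in a group $A$ of stage $j$, define
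$$
\bX_{n,k}=\sqrt{w_j}\,Z_A+\sqrt{1-w_j}\,\boldsymbol\omega_{n,k},\qquad w_j=\min\Bigl(\theta,\frac c{h_N\ln N}\Bigr).
$$
The rows are stationary and weakly dependent and satisfy \eqref{HR}, so $G=H_\lambda$. Assumption B2 holds, and $\limsup_n\delta_nh_n=c$.

Let $\bV_n^\omega$ denote the normalised maxima of the array $\boldsymbol\omega$. Since $w_jb_n/a_n\to0$,
\begin{equation}\label{shift}
\bV_n=\sqrt{1-w_j}\,\bV^\omega_n+\sqrt{2w_j\ln n}\,Z_A+o(1),
\end{equation}
with a deterministic error term. By \eqref{hoeff}, \eqref{c1} and the Borel--Cantelli lemma, the empirical distribution function of $\bV^\omega_m$, $n-L_n<m\le n$, converges almost surely to $H_\lambda$. The convergence is uniform by P\'olya's theorem.

Fix $z\in(0,1)$. For large $j$ we have $\PP(Z_A>z\sqrt{2h_N})\ge e^{-zh_N}$. The sum of these probabilities over the complete groups of stage $j$ is at least $\frac14(\ln N_j)^{-z}$, which is not summable in $j$. By independence, almost surely infinitely many complete groups satisfy $Z_A>z\sqrt{2h_N}$. On these groups the middle term in \eqref{shift} is at least $2z\sqrt c+o(1)$. Hence
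$$
\liminf_{n\to\infty}G_n(\bx)\le H_\lambda(\bx-2z\sqrt c)\quad\text{for all }\bx .
$$
The groups with $Z_A<-z\sqrt{2h_N}$ similarly give $\limsup_nG_n(\bx)\ge H_\lambda(\bx+2z\sqrt c)$. Let $z\uparrow1$ and combine with \eqref{band}. \QED

\textbf{Proof of Theorem \ref{ER}.} Let $N$ run through the powers of two, put $\ell=L_N$, and define $\Delta$ by \eqref{Del}. Then $\Delta(\ln N)^2\to0$, so \eqref{scale} holds. Also $L_n=\ell+O(1)$ for $N<n\le2N$, and therefore
$$
G_n(\bx)=\ell^{-1}S_{(n-\ell,n]}(\bx)+o(1),\qquad N<n\le2N .
$$
Fix $\kappa'\in(1,\kappa)$.

We first show that $\limsup_nG_n(\bx)\le\alpha_+$. We may assume that $\alpha_+<1$. Let $a\in(\alpha_+,1)$, and take $\epsilon$ so small that $G(\bx+2\epsilon)<a$ and $\mu I(a,G(\bx+2\epsilon))>1$. Apply Lemma \ref{compare} with $s=\epsilon$ and with $t\ge1$ such that $t\epsilon\mu>1$. Together with \eqref{hoeff}, it gives some $\eta_3>0$ such that
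$$
\PP\bigl(S_{(n-\ell,n]}(\bx)\ge(a+2\epsilon)\ell\bigr)\le N^{-1-\eta_3},\qquad N<n\le2N,
$$
for large $N$. The bound follows from the Borel--Cantelli lemma, on letting $\epsilon\downarrow0$ and $a\downarrow\alpha_+$.

For the reverse bound, let $a\in(G(\bx),\alpha_+)$ and take $\epsilon$ so small that $\mu I(a,G(\bx-\epsilon))<1$. Let $\cW$ consist of $\lfloor N/\ell\rfloor$ disjoint intervals of $\ell$ rows in $(N,2N]$, and let $R$ be their union. The variables $\hat S_W(\bx-\epsilon)$, $W\in\cW$, are independent. Each stochastically dominates a binomial variable with parameters $\ell$ and $G(\bx-\epsilon)-o(1)$. By Stirling's formula, each is at least $a\ell$ with probability at least $N^{-\mu I(a,G(\bx-\epsilon))+o(1)}$. Hence
\begin{equation}\label{indep}
\PP\Bigl(\max_{W\in\cW}\hat S_W(\bx-\epsilon)\ge a\ell\Bigr)\to1 .
\end{equation}

To transfer this to $\bX$, construct $f_r$ at $\bx-\epsilon$, put $t=1/(\epsilon\mu)$, and define
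$$
T(y)=\frac1{t\ell}\ln\sum_{W\in\cW}e^{t\sum_{r\in W}y_r},\qquad
\pi_W(y)=\exp\Bigl(t\sum_{r\in W}y_r-t\ell\,T(y)\Bigr).
$$
The weights $\pi_W$ sum to one, and $T(y)-\max_W\ell^{-1}\sum_{r\in W}y_r\in[0,\epsilon]$. Let $\Psi=\psi\circ T$, where $\psi:\R\to[0,1]$ is smooth, vanishes on $(-\infty,a-\epsilon]$ and equals $1$ on $[a,\infty)$. If $W(r)$ denotes the interval containing $r$, then
$$
|\partial_r\partial_{r'}\Psi|\le\frac C\ell\,\Pi_{rr'},\qquad
\Pi_{rr'}=\pi_{W(r)}\I(W(r)=W(r'))+\pi_{W(r)}\pi_{W(r')} .
$$
We have $\sum_{r,r'}\Pi_{rr'}(y)=2\ell^2$ for every $y$, and each $\ln\Pi_{rr'}$ is $4t$-Lipschitz for $\|\cdot\|$.

Use \eqref{rows} with $\xi^0=\hat\bX$ and $\xi^1=\bX$. Here $|\Gamma_{rr'}|\le C\ln N\,(\Delta+\I(\cC_{rr'}))$. Applying Lemma \ref{collision}(ii) to each $\Pi_{rr'}$ and summing, we get
$$
\sum_{r\ne r'}\E\{\Pi_{rr'}(Y)\I(\cC_{rr'}\cap\cG)\}\le2\ell^2N^{-\eta}.
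$$
Since $\PP(\cG^c)\le N^{1-\kappa'}$, it follows that
$$
\bigl|\E\Psi(Y(\bX))-\E\Psi(Y(\hat\bX))\bigr|\le C\ell\ln N\,\bigl(\Delta+N^{-\eta}+N^{1-\kappa'}\bigr)\to0 .
$$
By \eqref{f1} and \eqref{indep}, $\E\Psi(Y(\hat\bX))\to1$. Thus $\E\Psi(Y(\bX))\to1$, and \eqref{f1} gives
$$
\PP\Bigl(\max_{W\in\cW}S_W(\bx)\ge(a-2\epsilon)\ell\Bigr)\to1 .
$$
Events whose probabilities tend to one occur infinitely often almost surely. Letting $\epsilon\downarrow0$ and $a\uparrow\alpha_+$, we obtain $\limsup_nG_n(\bx)\ge\alpha_+$.

The statement on the lower limit follows by the same two arguments. In the first, use the second inequality of Lemma \ref{compare}. In the second, construct $f_r$ at $\bx$, replace $y_r$ by $1-y_r$, and use $I(a,b)=I(1-a,1-b)$. \QED

\end{document}
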